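# Exact Bahadur Ordering of Stein Goodness-of-fit Tests on Spheres

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel Stein tests on a manifold can be built from Stein operators of order zero, one or two. Xu and Matsuda compared the last two through approximate Bahadur slopes, for one kernel on the circle and von Mises alternatives. We prove that the *exact* Bahadur slopes of the three tests of uniformity decrease strictly with the order of the operator. The result holds on spheres of every dimension, for a class of kernels containing theirs, and for a class of alternatives containing the von Mises–Fisher distributions of every concentration. We also show that the approximate slopes are wrongly ordered at high concentration, and that the exact order can be reversed outside either class.

## 1 Introduction

Wind directions, orbital poles and normalized feature vectors are observations on a sphere. A first question about such data is whether they are uniformly distributed, and the Sobolev tests [3] are the classical tools for answering it.

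Kernel Stein discrepancies extend such tests to models with an unknown normalization constant. On a manifold there are several constructions. Barp et al. [1] used a second order Stein operator. Xu and Matsuda [12] defined manifold kernel Stein discrepancies (mKSD) of orders zero, one and two. Qu and Vemuri [10] gave a coordinate-free first order operator and proved separation results for it.

It is therefore natural to ask which order gives the best test. Theorem 6 of [12], following the method of [6], states that the first order test has a larger approximate Bahadur slope than the second order test. It concerns the uniform null on the circle, the kernel $\exp(x^\top y)$ and von Mises alternatives. The zeroth order test is compared there numerically, and the limit of high concentration is left open.

Exact slopes describe the true p-values, but are harder to obtain. Bahadur comparisons of circular tests go back to Rao [11], and exact slopes of omnibus tests are usually evaluated near the null [2, 9]. The type-II error exponent does not distinguish the Euclidean kernel tests of [13], since all of them attain the optimal value. We know of no earlier ordering of the exact slopes of mKSD tests away from the null.

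In this paper, we prove such an ordering. After reviewing the background and the three operators, we state the main theorem, correct the approximate comparison of [12], and determine the limiting efficiencies. Proofs are in the supplementary material.

## 2 Background

### 2.1 Distributions and Kernels on $\mathcal S^d$

Let $\mathcal S^d\subset\mathbb R^{d+1}$, $d\ge1$, be the unit sphere with uniform distribution $\sigma$. Densities are taken with respect to $\sigma$, and $\mathrm{KL}(r)=\mathrm{KL}(r\|\sigma)$. Fix $u\in\mathcal S^d$ and put $t=u^\top x$. On functions of $t$, the operator $L=-\Delta$ is
$$L=-(1-t^2)\partial_t^2+d\,t\,\partial_t .$$
Its eigenfunctions are the Gegenbauer polynomials $P_m$, normalized by $P_m(1)=1$, with eigenvalues $\lambda_m=m(m+d-1)$. For a density $g$, or a sum of densities, write $g_m=\int P_m(t)g\,\mathrm d\sigma$.

**Kernels.** We use kernels $k(x^\top y)$ with $k(t)=\sum_n k_nt^n/n!=\sum_m a_mP_m(t)$, and assume

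> **(K)** $k_0\ge0$, $\;k_1\ge k_2\ge k_3\ge\dots\ge0$ and $k_2>0$.

Examples are $\exp(\eta x^\top y)$ for $0<\eta\le1$ and $(1+x^\top y/N)^N$ for integers $N\ge2$.

**Alternatives.** We assume

> **(P)** $p$ is a nonconstant density depending only on $t$, $\log p$ is concave on $(-1,1]$, and $p=\sum_{N\ge0}\pi_N(1+t)^N$ on $[-1,1]$ for a nonnegative log-concave sequence $(\pi_N)$ without internal zeros.

Convolution preserves such sequences, so (P) holds for every nonconstant density
$$p\propto e^{\kappa t}\prod_i(1+\alpha_it),\qquad \kappa\ge0,\quad 0\le\alpha_i\le1,\quad \sum_i\alpha_i<\infty .$$
This includes the von Mises–Fisher, cardioid and integer power spherical distributions. By Jacobi's triple product, it also includes the wrapped normal distributions.

### 2.2 Exact Bahadur Slope

Let $\ell_n$ be the p-value of a statistic, computed from its null distribution at sample size $n$. The exact slope at $p$ is the almost sure limit of $-2n^{-1}\log\ell_n$ under $p$. It never exceeds $2\mathrm{KL}(p)$, and the ratio of two slopes is the Bahadur relative efficiency [9].

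## 3 Stein Operators and Tests on $\mathcal S^d$

For a null density $q$, the three operators are
$$\mathcal A^{(0)}_qf=f-\mathbb E_qf,\qquad \mathcal A^{(1)}_q\mathbf f=\sum_{i<j}(X_{ij}f_{ij}+f_{ij}X_{ij}\log q),\qquad \mathcal A^{(2)}_qf=\Delta f+\langle\nabla\log q,\nabla f\rangle,$$
where $X_{ij}=x_i\partial_j-x_j\partial_i$. The first order operator is the Killing field version of [10]. On the circle, all three coincide with those of [12].

We take $q\equiv1$. Since $\sum_{i<j}X_{ij}^2=\Delta$, the Stein kernel of order $s\in\{0,1,2\}$ and the squared mKSD are
$$h_s=\sum_{m\ge1}\lambda_m^sa_mP_m,\qquad D_s(r)=\iint h_s(x^\top y)\,r(\mathrm dx)\,r(\mathrm dy).$$
The test rejects when $D_s$ of the empirical distribution is large. The U-statistic version has the same p-value, because the kernel is constant on the diagonal.

**Proposition 1.** *Let $k$ be entire with all $a_m\ge0$, and let $p$ be a density with $D_s(p)>0$. The test of order $s$ has exact slope*
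$$c_s(p)=2\min\{\mathrm{KL}(r):D_s(r)\ge D_s(p)\}>0.\tag{1}$$

This is a standard consequence of Sanov's theorem. For $s=0$ and an exponential kernel, (1) is a constrained form of the free energy problem studied in [8].

## 4 Comparison between mKSD Tests

**Bahadur efficiency.** Our main result is the following.

**Theorem 1.** *Let $d\ge1$ and assume (K) and (P). Then*
$$0<c_2(p)<c_1(p)<c_0(p)<2\mathrm{KL}(p).$$
*In particular, this holds for the kernel $\exp(x^\top y)$ and $p\propto\exp(\kappa u^\top x)$, for every $\kappa>0$ and every $d$.*

Problem (1) is not convex, and we do not solve it. For $s=0,1$, we instead find by symmetrization a minimizer $r$ with decreasing coefficients $r_m$. A count of sign changes then gives $D_{s+1}(r)>D_{s+1}(p)$. Thus $r$ is strictly feasible for the problem of the next order, whose minimum must be smaller.

**Approximate slopes.** Theorem 6 of [12] concerns the quantities $D_s(p)/(\iint h_s^2\,\mathrm d\sigma\,\mathrm d\sigma)^{1/2}$. With the operators defined there, that statement fails for large $\kappa$. Indeed, for $d=1$ and $k=e^t$ we have $h_1(1)=e$, $h_2(1)=4e$ and $a_m=2I_m(1)$ for $m\ge1$, where $I_m$ is the modified Bessel function. As $\kappa\to\infty$, the ratio of the first order quantity to the second order one tends to
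$$\frac14\left(\frac{\sum_{m\ge1} m^8I_m(1)^2}{\sum_{m\ge1} m^4I_m(1)^2}\right)^{1/2}\approx\frac14\left(\frac{8.782}{0.656}\right)^{1/2}\approx0.915<1 .$$
Theorem 1 shows that the ranking proposed in [12] is nevertheless correct for the exact slopes.

**Extreme concentrations.** Let $w^{(s)}_m=\lambda_m^sa_m/N_m$ be the eigenvalues of the Stein kernel, where $N_m$ is the dimension of the spherical harmonics of degree $m$.

**Proposition 2.** *Assume (K) and let $p_\kappa\propto e^{\kappa t}$. Then*
$$\lim_{\kappa\to0}\frac{c_s(p_\kappa)}{2\mathrm{KL}(p_\kappa)}=\frac{w_1^{(s)}}{\max_{m\ge1}w_m^{(s)}},\qquad c_s(p_\kappa)=d\log\kappa+O(1)\quad(\kappa\to\infty).$$

The first formula is the usual local efficiency of a quadratic statistic [9]. In the setting of [12], the efficiency $c_1/c_2$ thus starts at $16I_2(1)/I_1(1)\approx3.84$, stays above one, and tends to one.

**Role of the assumptions.** Neither assumption can be omitted.

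**Proposition 3.** *On the circle, $c_0(p)<c_1(p)<c_2(p)$ in each of the following cases:*

1. *$p$ is a fixed nonuniform wrapped Cauchy density and $k=e^{\eta t}$, with $\eta>0$ small enough.*
2. *$p$ is a fixed nonuniform von Mises density and $k=P_2+\epsilon P_3+\epsilon^2e^t$, a universal kernel, with $\epsilon>0$ small enough.*

**Choosing mKSD tests.** Under (K) and (P), each additional derivative in the Stein operator strictly lowers the efficiency. As in Theorem 6 of [12], the null is uniform. The comparison concerns exact p-values, which can be simulated under this null, and not wild-bootstrap p-values. We do not settle the case of exponential kernels with $\eta>1$.

---

# Supplementary Material

## A Proofs and Derivations

### Variational form of the slope

Let $k$ be as in Proposition 1, and fix $s$ and $y\in(0,h_s(1))$. Choose a constant $C$ such that $h=h_s+C$ is positive semidefinite. Let $\mathcal F$ be its reproducing kernel Hilbert space and $\mu_r\in\mathcal F$ the mean embedding of $r$. With $R^2=y+C$, the constraint $D_s(r)\ge y$ reads $\|\mu_r\|\ge R$.

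Let $\sigma_\varepsilon\propto e^{\varepsilon t}\sigma$, with $\varepsilon\ge0$ so small that $\|\mu_{\sigma_\varepsilon}\|<R$. Put $Z(f)=\int e^f\,\mathrm d\sigma_\varepsilon$, and consider the problem
$$(M_\varepsilon):\qquad\text{minimize }\mathrm{KL}(r\|\sigma_\varepsilon)\ \text{ subject to }\ \|\mu_r\|\ge R .$$

**Lemma 1.**

(a) *Minimizers exist. Each minimizer $r$ satisfies $D_s(r)=y$ and $r\propto\exp(\theta f+\varepsilon t)$, with $f=\mu_r/R$ and some $\theta>0$.*

(b) *For this $f$, suppose that $\|\tilde f\|\le1$ and $Z(\theta\tilde f)\ge Z(\theta f)$ for all $\theta>0$. Then, for some $\tilde\theta>0$, the density $\tilde r\propto\exp(\tilde\theta\tilde f+\varepsilon t)$ is a minimizer and $Z(\tilde\theta\tilde f)=Z(\tilde\theta f)$.*

*Proof.* Sufficiently concentrated bounded densities are feasible, so the infimum is finite. It is attained by weak compactness and lower semicontinuity. Mixing with $\sigma_\varepsilon$ strictly lowers the objective, so the constraint is active.

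For $\|f\|\le1$ with $\max f>R$, set $H(f)=\sup_{\theta\ge0}\{\theta R-\log Z(\theta f)\}$. Since $\int f\,\mathrm d\sigma_\varepsilon<R$, the supremum is attained at some $\theta>0$. The corresponding exponential tilt of $\sigma_\varepsilon$ is the unique minimizer of $\mathrm{KL}(\cdot\|\sigma_\varepsilon)$ on the set $\{\mathbb Ef\ge R\}$, with value $H(f)$. Every member of this set is feasible for $(M_\varepsilon)$.

For a minimizer $r$, the function $f=\mu_r/R$ is real analytic and satisfies $\mathbb E_rf=R>\int f\,\mathrm d\sigma_\varepsilon$. It is therefore nonconstant, and $r\ll\sigma$ gives $\max f>R$. Hence $r$ is the tilt associated with $f$, which proves (a).

In (b), letting $\theta\to\infty$ gives $\max\tilde f\ge\max f>R$. If $\tilde\theta$ attains $H(\tilde f)$, then
$$H(f)\le H(\tilde f)=\tilde\theta R-\log Z(\tilde\theta\tilde f)\le\tilde\theta R-\log Z(\tilde\theta f)\le H(f),$$
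so equality holds throughout. ∎

*Proof of Proposition 1.* Let $J(y)>0$ be the value of $(M_0)$. It is nondecreasing, and left continuous by compactness and lower semicontinuity. Slightly increasing $\theta$ in Lemma 1(a) shows that it is right continuous. By Sanov's theorem, the null probability that the statistic is at least $y$ equals $e^{-nJ(y)+o(n)}$. Under $p$, the statistic converges almost surely to $D_s(p)\in(0,h_s(1))$. Monotonicity of the tail and continuity of $J$ give (1). ∎

### Shape of a minimizer

For the rest of Section A, assume (K) and let $s\in\{0,1\}$. We take
$$h=h_s-h_s(0)=\sum_{n\ge1}B_nt^n/n!,$$
where $B_n=k_n$ for $s=0$ and $B_n=\lambda_nk_n-k_{n+2}$ for $s=1$. In both cases $B_n\ge0$.

Let $\nu=(d-1)/2$, and let $Q_m$ be the multiple of $P_m$ with leading term $t^m/m!$. With $(\cdot)_j$ the rising factorial, the classical expansions are
$$Q_m=\sum_{j\le m/2}\frac{(-1)^jt^{m-2j}}{4^jj!\,(m+\nu-j)_j\,(m-2j)!},\qquad k=\sum_me_mQ_m,\qquad e_m=\sum_{j\ge0}\frac{k_{m+2j}}{4^jj!\,(m+\nu+1)_j}.\tag{2}$$
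By (K), $e_1\ge e_2\ge\dots\ge0$ and $e_2>0$.

We use two facts from [5, Chapter X]. Both extend to summable sequences by truncation.

- Take finitely many nonnegative even sequences on $\mathbb Z$, each maximal at $0$. The value at $0$ of their convolution does not decrease when each is replaced by its symmetric decreasing rearrangement.
- A convolution of nonnegative symmetric decreasing sequences is symmetric decreasing.

**Lemma 2.** *Problem $(M_0)$ has a minimizer $r$ that depends only on $t$ and satisfies $r_1\ge r_2\ge\dots\ge0$. In orthonormal coordinates $x_0,\dots,x_d$ with $x_0=t$, all its moments $\mathbb E_rx^\alpha$ are nonnegative.*

*Proof.* These properties pass to weak limits. Since $|\log(\mathrm d\sigma_\varepsilon/\mathrm d\sigma)|\le2\varepsilon$, limit points of minimizers of $(M_\varepsilon)$ as $\varepsilon\downarrow0$ solve $(M_0)$. We may therefore work with $\varepsilon>0$.

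Whenever $h(x^\top y)=\sum_\psi\psi(x)\psi(y)$, the function $f=\mu_r/R$ has coefficients $\mathbb E_r\psi/R$ in the features $\psi$, and their squares sum to one. Any coefficients with this property define an element of the unit ball of $\mathcal F$.

*Step 1: symmetry and moments.* We use the termwise positivity behind the first Griffiths inequality [4]. Take an orthonormal basis in which all coordinates of $u$ are positive, and use the features $(B_{|\alpha|}/\alpha!)^{1/2}x^\alpha$. For any minimizer $r$, obtain $\tilde f$ from $f$ by taking absolute values of the coefficients.

Every monomial has a nonnegative integral against $\sigma$. Expanding $\exp(\theta f+\varepsilon u^\top x)$ therefore gives $Z(\theta\tilde f)\ge Z(\theta f)$. If the coefficient of some $x^\alpha$ in $f$ were negative, its product with the $x^\alpha$ term of $e^{\varepsilon u^\top x}$ would make this inequality strict for all $\theta>0$. That contradicts Lemma 1(b). So $f$ has nonnegative coefficients, and $r$ has nonnegative moments in this basis.

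By continuity, the moments are nonnegative in every orthonormal basis whose first vector is $u$. Reversing any other basis vector shows that the moments odd in that coordinate vanish. Thus $r$ is invariant under all reflections fixing $u$, and depends only on $t$.

*Step 2: chains of features.* Write $x_0+\mathrm ix_1=\rho e^{\mathrm i\varphi}$ and $x'=(x_2,\dots,x_d)$. The multinomial expansion of $h$ gives features independent of $\varphi$, together with $\sqrt2\psi\cos m\varphi$ and $\sqrt2\psi\sin m\varphi$, where
$$\psi=\psi_{j,\gamma,m}=\left(\frac{B_{2j+m+|\gamma|}}{2^{2j+m}(j+m)!\,j!\,\gamma!}\right)^{1/2}\rho^{2j+m}x'^\gamma,\qquad j\ge0,\ m\ge1 .$$
By Step 1, the sine features do not occur in $f$, nor do those with an odd entry in $\gamma$.

We arrange the remaining cosine features into *chains*. A chain has one amplitude $\psi_m$ for each frequency $m\ge1$, with $\psi_1\ge\psi_2\ge\dots\ge0$ pointwise.

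For $d=1$, merge the features of equal frequency. This gives one chain, with $\psi_m^2=m^{2s}e_m/(2^mm!)$, which is nonincreasing in $m$.

For $d\ge2$, fixing $(j,\gamma)$ gives a chain provided $B_{n+1}\le4B_n$ for all $n\ge1$. This is clear for $s=0$. For $s=1$ it follows from $\lambda_{n+1}\le4(\lambda_n-1)$, except when $(d,n)=(2,1)$.

It remains to treat $s=1$, $d=2$ and $B_2>4B_1$, where only the first link of the chain $(j,\gamma)=(0,0)$ can fail. Here
$$B_1=2k_1-k_3,\qquad B_2\le6k_1,\qquad 11k_3\le B_3\le12k_3,\qquad B_4\le20k_3 .$$
Hence $k_3>k_1/2$, and so
$$B_4\le2B_3,\qquad B_3\le12B_1,\qquad 3B_2^2\le16B_1B_3 .$$
Split the weight $B_3/16$ of $\psi_{1,0,1}$ as $B_3/48+B_3/24$. The first part still heads its chain, since the next weight is $B_4/96$. The second part is a feature of frequency one with amplitude $\xi'=(B_3/24)^{1/2}\rho^3$, which is at most $\xi=\psi_{0,0,1}=(B_1/2)^{1/2}\rho$.

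Replace $\xi,\xi'$ by $(\xi\pm\xi')/\sqrt2$, which leaves the kernel unchanged. Since $(\xi+\xi')^2/2\ge2\xi\xi'\ge B_2\rho^4/8=\psi_{0,0,2}^2$, the sum can head the chain $(0,0)$. The difference forms a chain with a single nonzero term.

*Step 3: rearrangement.* In each chain, replace the coefficients $f_m$ of $f$ by the decreasing rearrangement $f_m^*$ of their absolute values. Leave the features independent of $\varphi$ alone. The result $\tilde f$ has $\|\tilde f\|\le1$.

We claim that, for each fixed $(\rho,x')$ and $\theta>0$,
$$\int e^{\theta f+\varepsilon t}\,\mathrm d\varphi\le\int e^{\theta\tilde f+\varepsilon t}\,\mathrm d\varphi .$$
The part independent of $\varphi$ factors out. Each chain contributes a cosine series to the exponent, as does $\varepsilon t=\varepsilon\rho\cos\varphi$. Add to each series a constant, the same on both sides, that dominates its coefficients. By Cauchy–Schwarz, these constants can be chosen summable.

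After expanding the exponential, each integral is a positive combination of values at $0$ of convolutions. Passing to absolute values does not decrease these values. By the first fact above, neither does rearranging each sequence $(|f_m|\psi_m)_m$ decreasingly. The partial sums of the rearranged sequence are at most those of $(f_m^*\psi_m)_m$. By the second fact and summation by parts, we may substitute $(f_m^*\psi_m)_m$ one factor at a time, again without decrease. This proves the claim.

Lemma 1(b) now gives a minimizer $\tilde r\propto\exp(\tilde\theta\tilde f+\varepsilon t)$, to which Step 1 applies. By the second fact, its Fourier coefficients in $\varphi$ are nonnegative and nonincreasing for each $(\rho,x')$. The harmonic $\rho^m\cos m\varphi$ equals one at $u$, so $\tilde r_m=\mathbb E_{\tilde r}[\rho^m\cos m\varphi]$. This sequence is nonnegative and nonincreasing. ∎

### Properties of the alternative

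**Lemma 3.** *Under (P), $p$ has nonnegative Taylor coefficients at $t=0$, and $p_1\ge p_2\ge\dots\ge0$ with $p_1>0$. The covariances $C_m=\mathrm{Cov}_p(t,P_m)$ satisfy $C_m\ge0$ and $C_np_m\ge C_mp_n$ for $n>m$.*

*Proof.* The first assertion is immediate. Rodrigues' formula gives
$$M_{N,m}:=\int(1+t)^NP_m\,\mathrm d\sigma=M_{N,0}\prod_{j=0}^{m-1}\frac{(N-j)_+}{N+d+j},$$
which proves the second.

Put $\bar p_m=\int(1+t)P_m\,p\,\mathrm d\sigma$ and $\pi_{-1}=0$. For $n>m\ge0$, the composition formula of total positivity [7] reads
$$\bar p_np_m-\bar p_mp_n=\sum_{N<N'}(\pi_N\pi_{N'-1}-\pi_{N-1}\pi_{N'})(M_{N,m}M_{N',n}-M_{N,n}M_{N',m}).$$
The first factor is nonnegative by log-concavity. So is the second, because each $(N-j)_+/(N+d+j)$ is nondecreasing in $N$. Since $C_m=\bar p_m-\bar p_0p_m$, both covariance inequalities follow. ∎

### Inequalities for kernel means

Write $U[t,t_1,t_2]$ for the second divided difference of $U$. Put $\tau=(d+1)^{-1/2}$ and $\omega(t)=(1-t^2)^{(d+3)/2}$.

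**Lemma 4.** *Let $g\ge0$ be an integrable function of $t$ with $g_1\ge g_2\ge\dots\ge0$ and nonnegative moments, as in Lemma 2. Define*
$$U=\sum_{m\ge1}\lambda_m^sa_mg_mP_m,\qquad U_n=U^{(n)}(0),\qquad Y=LU-dU .$$

(a) *$U_n\ge0$ for $n\ge1$, and $U_{n+2}\le4U_n$ for $n\ge3$.*

(b) *If $-1\le t_1<t_2\le1$ and $t_1+t_2\ge0$, then $U[t,t_1,t_2]\ge0$ on $[-1,1]$. The inequality is strict for $t\ge0$ when $g_2>0$.*

(c) *On $(-1,0]$, the function $U/\omega$ is nondecreasing and $Y/\omega$ is nonincreasing.*

(d) *$U(-\tau)\le0\le Y(-\tau)$.*

*Proof.* (a) We have $U=Lv$, where $v=\sum_{m\ge1}A_mQ_m$ and $A_m=\lambda_m^{s-1}e_mg_m$ is nonnegative and nonincreasing. As $|Q_m(t)|\le(1+|t|)^m/m!$, both functions are entire.

By (2), $v_n:=v^{(n)}(0)$ is an alternating series with decreasing terms. Hence
$$A_n-\frac{A_{n+2}}{4n+2d+2}\le v_n\le A_n\quad(n\ge1),\qquad U_n=\lambda_nv_n-v_{n+2}\quad(n\ge0).\tag{3}$$
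In particular, $v_{n+1}\le\frac87v_n$ for $n\ge1$. For $n\ge2$,
$$\lambda_n\Big\{A_n-\Big(\frac1{4n+4}+\frac1{n^2}\Big)A_{n+2}\Big\}\le U_n\le\lambda_nA_n .\tag{4}$$
Using $\lambda_{n+1}/\lambda_n\le(1+1/n)^2$, we obtain
$$U_4\le2.2\,U_3,\qquad U_{n+1}\le1.8\,U_n\ \ (n\ge4),\qquad U_4\ge3.55(d+3)A_4 .\tag{5}$$
By the Funk–Hecke formula, $U(u^\top x)=\int h_s(x^\top y)g(y)\,\sigma(\mathrm dy)$. Differentiating at the equator gives $U_1=\int y_0h_s'(y_1)g\,\mathrm d\sigma$. This is nonnegative, because the $B_n$ and the moments of $g$ are. Thus (a) holds.

Below, $z=-t\in[0,1]$. We repeatedly truncate alternating series whose omitted terms decrease, by (5) or by $v_{n+1}\le\frac87v_n$.

(b) We have
$$U[t,t_1,t_2]=\sum_{j\ge2}\frac{t_2^{j-1}-t_1^{j-1}}{t_2-t_1}\,S_j(t),\qquad S_j(t)=\sum_{i\ge0}\frac{U_{i+j}\,t^i}{(i+j)!}.$$
The fractions are nonnegative since $t_2\ge|t_1|$. For $t\ge0$ all $S_j(t)$ are nonnegative, and $S_2(t)\ge U_2/2>0$ if $g_2>0$. For $t\le0$ and $j\ge3$, (5) gives $S_j\ge0$. Finally,
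$$\begin{aligned}S_2(-z)&\ge\frac{U_2}2-\frac{U_3z}6+\frac{0.64\,U_4z^2}{24}\\&\ge(d+1)\Big(A_2-\frac{A_4}3\Big)-\frac{d+2}2A_3z+0.09(d+3)A_4z^2\\&\ge A_4\Big\{\frac{2(d+1)}3-\frac{d+2}2z+0.09(d+3)z^2\Big\}.\end{aligned}$$
The last brace decreases on $[0,1]$ to $(d-2)/6+0.09(d+3)>0$.

(c) First,
$$v'(-z)\ge v_1-v_2z+\frac{v_3z^2}2-\frac{v_4z^3}6\ge A_3\Big(\frac78-z+0.3z^2\Big)\ge\frac{A_3}8 .$$
Also $v'-tv''\ge v_1-v_3z^2/2$ and $v'''\le v_3$ on $[-1,0]$. The derivative of $U/\omega$ has the sign of
$$\begin{aligned}(1-t^2)U'+(d+3)tU&=d\{1+(d+2)t^2\}v'-t(1-t^2)v''-(1-t^2)^2v'''\\&\ge(1-t^2)\{(d-1)v'+v_1-v_3\}.\end{aligned}$$
For $d=1$ the last brace equals $U_1\ge0$. For $d\ge2$ it is nonnegative because $v_1-v_3\ge-A_3/8$.

Next put $G=tU'-U$, so that $Y=dG-(1-t^2)U''$. The derivative of $-Y/\omega$ has the sign of
$$\Gamma=(1-z^2)^2U'''+z\{d(d+3)G-(1-z^2)U''\}.$$
Let $\delta=(2d+7)/(2d+10)$, which is at most $(d+2)/4$. By (3) and (5),
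$$v_2+\frac{U_2}2=(d+2)v_2-\frac{v_4}2\ge(d+2)A_2-\delta A_4,\qquad \frac{U_4}8-\frac{U_5}{30}\ge0.065\,U_4\ge\delta A_4 .$$
Since $G\ge v_2+U_2z^2/2-U_3z^3/3+(U_4/8-U_5/30)z^4$ and $U_3\le3(d+2)A_3$, it follows that
$$G-(1-z^2)v_2\ge z^2\{(d+2)(1-z)A_3-\delta(1-z^2)A_4\}\ge\frac{z^2(1-z^2)U_3}{12}.$$
The last step uses $1-z\ge(1-z^2)/2$. Moreover,
$$d(d+3)v_2-U_2=(d-1)(d+2)v_2+v_4\ge\frac{d+3}4v_4\ge\frac{U_4}{16}.$$
Combine these bounds with $U'''\ge U_3-U_4z$, $\;U''\le U_2-U_3z+U_4z^2/2$ and $d(d+3)\ge4$. This gives
$$\frac{\Gamma}{1-z^2}\ge U_3\Big(1+\frac{z^3}3\Big)-U_4\Big(\frac{15z}{16}-\frac{z^3}2\Big)\ge U_3(1-2.1z+1.4z^3).$$
The minimum of the cubic on $[0,1]$ is $1-1.4/\sqrt2>0$, which proves (c).

(d) The first inequality follows from (c) and $U(0)=-v_2\le0$. Since $1-\tau^2=d\tau^2$,
$$\frac{Y(-\tau)}d=\Big(v_2-\frac{U_2\tau^2}2\Big)+\sum_{n\ge3}(-1)^{n+1}\frac{(n-1)^2U_n\tau^n}{n!}.$$
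The first term equals $v_4\tau^2/2\ge0$. The terms of the alternating series decrease, by (5) and $\tau\le1/\sqrt2$. Hence $Y(-\tau)\ge0$. ∎

### A function with two sign changes

**Lemma 5.** *Assume (P), and let $U$ be as in Lemma 4 with $g_2>0$. There are constants $\Lambda,b$ and points $-1<t_1<t_2<1$ with $t_1+t_2\ge0$ such that $\Phi=LU-\Lambda U+b$ is not identically zero and*
$$\mathbb E_p\Phi=\mathbb E_p[t\Phi]=0,\qquad (t-t_1)(t-t_2)\Phi(t)\ge0\ \text{ on }[-1,1].$$

*Proof.* Write $U=\sum_{m\ge1}W_mP_m$, with $W_m\ge0$ and $W_1,W_2>0$. The orthogonality conditions determine
$$\Lambda=\frac{\sum\lambda_mW_mC_m}{\sum W_mC_m},\qquad b=\sum(\Lambda-\lambda_m)W_mp_m=\frac{\sum_{m<n}W_mW_n(\lambda_n-\lambda_m)(C_np_m-C_mp_n)}{\sum W_mC_m}.$$
The denominator is positive since $C_1=\mathrm{Var}_p(t)>0$. By Lemma 3, $\Lambda\ge d$ and $b\ge0$. The coefficients of $P_1$ and $P_2$ in $\Phi$ cannot both vanish, so $\Phi\not\equiv0$.

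Since $\Phi=Y-(\Lambda-d)U+b$, Lemma 4 shows that $\Phi/\omega$ is nonincreasing on $(-1,0]$ and that $\Phi(-\tau)\ge0$.

For $n\ge1$, we have $\Phi^{(n)}(0)=(\lambda_n-\Lambda)U_n-U_{n+2}$. If this is positive, then $\lambda_n>\Lambda$ and $n\ge2$. For every $j>n$ we then have $\lambda_j-\Lambda\ge5$, and so $\Phi^{(j)}(0)\ge0$ by Lemma 4(a). The Taylor coefficients of $\Phi'$ thus change sign at most once, from negative to positive. The same is then true of $\Phi'$ on $(0,1]$.

It follows that $\{t\in(-1,1]:\Phi(t)<0\}$ is an interval, and that it contains $0$ if it contains a negative point. Orthogonality to $1$ and $t$ forces at least two sign changes. So this interval is $(t_1,t_2)$ with $-1<t_1<t_2<1$.

If $t_1\ge0$, we are done. Otherwise $\Phi(0)<0$, and $\Phi(-\tau)\ge0$ gives $t_1\ge-\tau$. It remains to show that $t_2\ge\tau$.

The coefficients of $\Phi=\sum\phi_jt^j$ now change sign exactly once. The $n$th Taylor coefficient of $\chi=\Phi/(t-t_2)$ is
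$$\sum_{j>n}\phi_jt_2^{j-n-1}=-\sum_{j\le n}\phi_jt_2^{j-n-1},$$
and one of these two expressions has only nonnegative terms. So $p\chi$ has nonnegative Taylor coefficients, and $\int p\chi\,\mathrm d\sigma>0$. Because $\int t^{n+2}\,\mathrm d\sigma\ge\tau^2\int t^n\,\mathrm d\sigma$ for all $n\ge0$,
$$0=\mathbb E_p[(t+t_2)\Phi]=\int(t^2-t_2^2)\,p\chi\,\mathrm d\sigma\ge(\tau^2-t_2^2)\int p\chi\,\mathrm d\sigma .$$
Hence $t_2\ge\tau$. ∎

### Ordering of the slopes

*Proof of Theorem 1.* Let $s\in\{0,1\}$, and take the minimizer $r$ of Lemma 2 for $y=D_s(p)$. By Lemma 1,
$$\log r=\beta\sum_{m\ge1}\lambda_m^sa_mr_mP_m+\text{const},\qquad\beta>0 .$$
We have $r_2>0$, since otherwise both $r$ and $\log r$ would be nonconstant affine functions of $t$.

By Lemmas 2 and 3, the function $g=r+p$ satisfies the hypotheses of Lemmas 4 and 5. Let $U,\Phi,t_1,t_2$ correspond to this $g$. Then
$$\int(r-p)U\,\mathrm d\sigma=D_s(r)-D_s(p)=0,\qquad\int(r-p)LU\,\mathrm d\sigma=D_{s+1}(r)-D_{s+1}(p).$$
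By the orthogonality in Lemma 5, every affine function $l(t)$ therefore satisfies
$$D_{s+1}(r)-D_{s+1}(p)=\int(r-p)\Phi\,\mathrm d\sigma=\int(r-pl)\Phi\,\mathrm d\sigma .\tag{6}$$

Put $F=\log(r/p)$. Lemma 4(b), applied with $g=r$, and concavity of $\log p$ give $F[t,t_1,t_2]\ge0$ on $(-1,1]$, strictly for $t\ge0$. Let $l_0$ and $l$ be the affine interpolants of $F$ and $e^F$ at $t_1,t_2$. Then
$$r-pl=p\,\{(e^F-e^{l_0})+(e^{l_0}-l)\}.$$
Both differences have the weak sign of $(t-t_1)(t-t_2)$. For the first, this is the bound on $F[t,t_1,t_2]$. For the second, it is convexity of $e^{l_0}$.

The integrand on the right of (6) is thus nonnegative, and positive almost everywhere on $[0,1]$. Hence $D_{s+1}(r)>D_{s+1}(p)$. For small $\zeta>0$, the density $(1-\zeta)r+\zeta$ is still feasible in (1) for order $s+1$. Convexity of $\mathrm{KL}$ gives
$$c_{s+1}(p)\le2(1-\zeta)\mathrm{KL}(r)<c_s(p).$$

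Positivity of $c_2(p)$ is part of Proposition 1. Finally, $c_0(p)\le2\mathrm{KL}(p)$ because $p$ is feasible. If equality held, $p$ would be a minimizer with the properties in Lemma 2. The argument above with $r=p$ would then give $D_1(p)>D_1(p)$, a contradiction. ∎

## B More on Bahadur Efficiency

### Extreme concentrations

*Proof of Proposition 2.* Take $C=0$ in Lemma 1, and put $w=\max_{m\ge1}w_m^{(s)}$. Functions in the unit ball of $\mathcal F$ are uniformly bounded, with mean zero and variance at most $w$ under $\sigma$. Choosing $\theta=\sqrt y/w$ in $H(f)$ gives $J(y)\ge y/(2w)-O(y^{3/2})$.

Conversely, let $e$ be an eigenfunction for $w$ with unit norm in $L^2(\sigma)$. For small $y$, the density $1+(y/w)^{1/2}e$ is feasible, so $J(y)\sim y/(2w)$. As $\kappa\to0$, we have $D_s(p_\kappa)\sim w_1^{(s)}\kappa^2/(d+1)$ and $2\mathrm{KL}(p_\kappa)\sim\kappa^2/(d+1)$. This proves the first formula.

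For the second, $h_s(1)-h_s(t)$ lies between two positive multiples of $1-t$. Every $r$ feasible in (1) therefore satisfies
$$1-|\mathbb E_rx|^2\le\text{const}\cdot(1-|\mathbb E_{p_\kappa}x|^2)=O(1/\kappa).$$
The Gibbs variational inequality and Laplace's method give
$$\mathrm{KL}(r)\ge\kappa|\mathbb E_rx|-\log\int e^{\kappa t}\,\mathrm d\sigma\ge\frac d2\log\kappa-O(1).$$
The matching upper bound is $\mathrm{KL}(p_\kappa)=\frac d2\log\kappa+O(1)$. ∎

### Reversal on the circle

*Proof of Proposition 3.* In case 1 put $j=1$ and $\epsilon=a_2/a_1\sim\eta/4$. In case 2 put $j=2$. Let $\hat r_m=\mathbb E_re^{\mathrm im\varphi}$. Uniformly in $r$,
$$\frac{D_s(r)}{\lambda_j^sa_j}=|\hat r_j|^2+\epsilon\,(1+1/j)^{2s}|\hat r_{j+1}|^2+O(\epsilon^2).$$

Let $\Psi$ be the Legendre transform of $\log I_0$. It is smooth, with $\Psi'>0$ on $(0,1)$. We have $\mathrm{KL}(r)\ge\Psi(|\hat r_j|)$, and for $|\hat r_j|<1$ equality holds exactly for rotations of the densities proportional to $e^{\beta\cos j\varphi}$. Let $r^*$ be the density of this form with $r^*_j=p_j$, and put $\Theta=p_{j+1}^2-(r^*_{j+1})^2$.

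Adjusting $\beta$ gives the upper bound in
$$c_s(p)=2\Psi\Big(\big\{p_j^2+\epsilon\,(1+1/j)^{2s}\Theta+o(\epsilon)\big\}^{1/2}\Big).$$
By compactness and lower semicontinuity, the minimizers in (1) then accumulate only at rotations of $r^*$ as $\epsilon\to0$. They therefore satisfy $|\hat r_{j+1}|\to r^*_{j+1}$, which gives the lower bound.

It remains to check that $\Theta>0$. In case 1, $p_2=p_1^2$, while $0<r_2^*<(r_1^*)^2$ by Turán's inequality $I_0I_2<I_1^2$. In case 2, $r_3^*=0<p_3$. So $c_s(p)$ increases strictly with $s$ for small $\epsilon$. ∎
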